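# Unordered Counterexamples Suffice for Polynomial-Time Learning over Algebras with Prefix Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drews and D'Antoni learn symbolic automata through *partitioning functions*, which receive their evidence as unordered sets and keep nothing between calls. A general query learner remembers its whole history. We show that this memory can be removed at polynomial cost when the evidence consists of counterexamples and the alphabet theory can test prefixes of a character's binary code. Intervals over the integers or rationals can do so, as can their products and disjoint unions. Every deterministic predicate learner that needs at most $d$ counterexamples yields a partitioning function, with polynomial overhead per call, that needs $\mathrm{poly}(d,\ell)$ counterexamples, where $\ell$ is the length of the longest one. The same holds for partitions with more than two blocks if predicates may be circuits over the bits of a character. The partitioning function chooses its conjectures so that the oracle's answers record the learner's state, wherever the oracle places them. As a consequence, for algebras of formulas with prefix tests, efficient partitioning functions characterize when symbolic automata can be learned in deterministic polynomial time from equivalence queries and membership queries over previously seen characters.

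## 1 Introduction

Symbolic finite automata (s-FAs) label their transitions with predicates, which lets them describe languages over very large or infinite alphabets. To learn one, an algorithm must discover the states and also generalize finitely many observed characters into guards. The algorithm $\Lambda^*$ of Drews and D'Antoni [8] separates these tasks. It finds states in the manner of Angluin's $L^*$ [2], and it obtains guards from a *partitioning function*, which maps disjoint finite sets of characters to predicates that separate them. They then define learnability of an alphabet theory by the amount of evidence that such a function needs.

This definition builds in a restriction. A partitioning function does not know which character arrived last or what it conjectured before. Learners in Angluin's general model [3] know both, and the later algorithm of Argyros and D'Antoni [4] uses such learners for its guards. Does learnability by partitioning functions therefore describe the alphabet theory, or only one kind of algorithm? The same question applies to any counterexample-guided synthesis loop whose synthesizer is a function of the current set of examples.

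Without a time bound the answer is easy. Given a learner that needs $d$ counterexamples, search the evidence $S$ for the longest sequence that the learner could have received, and return the resulting conjecture. This takes about $|S|^d$ simulations. Replaying $S$ in one fixed order is fast, but it can increase the number of counterexamples exponentially (Example 2).

We give a conversion that is polynomial in both time and counterexamples. It starts from a simple observation. A conjecture that accepts a whole interval can be refuted inside that interval only by a negative character. So the oracle chooses *where* the next counterexample lies, but the conjecture determines its *label*. We use these labels as storage. The difficulty is that the oracle can avoid any region where we want to write, or flood a region that is already written. Moreover, the writer has no memory even of the write in progress.

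The contributions are:

- A partitioning function that simulates a given deterministic learner, using an abstract storage mechanism that we call a *gauge* (§ 3).
- A gauge for two-block partitions that uses only prefix tests, and a gauge for any number of blocks that uses circuits over bits (§ 4).
- The resulting polynomial simulation theorem, and a characterization of efficiently learnable s-FAs by partitioning functions, for algebras of formulas with prefix tests (§ 5).

The polynomials have large degree, and the construction is not proposed as an implementation. The bounds depend on the lengths of the characters, so they do not establish membership in the class $\mathcal C^\forall_{size}$ of [8]. They also depend polynomially on the number of characters supplied in addition to the counterexamples. Since $\Lambda^*$ can supply such characters in every round, § 5 uses a variant that supplies none.

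## 2 Preliminaries

An *effective Boolean algebra* $\mathcal A$ has a domain $\mathfrak D$ of characters and a set of predicates closed under the Boolean connectives. Characters and predicates are written as strings. Throughout, we assume that recognizing a predicate, evaluating it on a character, and applying one connective take polynomial time.

**Definition 1 (Prefix Tests).** *A* coding *consists of sets $\mathfrak D_N\subseteq\mathfrak D$ and injections $\kappa_N:\mathfrak D_N\to\{0,1\}^N$. Membership in $\mathfrak D_N$ and the map $\kappa_N$ are computable in time $\mathrm{poly}(N,|x|)$, and $x\in\mathfrak D_N$ whenever $N\ge p(|x|)$, for a fixed increasing polynomial $p$.*

- *$\mathcal A$ has* prefix tests *if, given $1^N$ and a list of bit strings, one can compute in polynomial time a predicate that holds for $x\in\mathfrak D_N$ exactly when $\kappa_N(x)$ extends a listed string.*
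- *$\mathcal A$ has* bit circuits *if its predicates are Boolean circuits over atoms that include the tests "bit $i$ of $\kappa_N(x)$ is 1".*

The behavior of these tests outside $\mathfrak D_N$ is irrelevant. Bit circuits provide prefix tests.

*Example 1 (Algebras with Prefix Tests).* For intervals over $\mathbb N$, use $N$-digit binary numerals, so that a prefix describes an interval. For $\mathbb Z$, add an offset. For $\mathbb Q$, let $s=\lfloor (N-1)/3\rfloor$, and code a fraction $x$ whose numerator and denominator are below $2^s$ in absolute value by $\lfloor 4^s(x+2^s)\rfloor$. This map is injective, and prefixes again describe intervals.

Concatenating codes gives prefix tests for a product of two algebras, and a tag bit gives them for a disjoint union. Hence linear integer and rational arithmetic in a fixed number of variables have prefix tests. So does the algebra of DFAs over binary strings, with the code $x10\cdots0$.

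A *$k$-partition* is a list of $k$ predicates that partition $\mathfrak D$. We view it as a map $\mathfrak D\to\mathbb Z_k$, and we identify 2-partitions with predicates. An *evidence set* $S$ is a finite set of pairs $(x,y)\in\mathfrak D\times\mathbb Z_k$ with distinct characters $x$. It is presented to algorithms in sorted order, and $\|S\|$ denotes its total length.

**Definition 2 (Partitioning Function and Run).** *A* partitioning function *$P$ maps $k$ and an evidence set $S$ to a $k$-partition $P(S)$ that agrees with $S$. A* run *with target $k$-partition $c$ is a finite or infinite sequence $S_0\subset S_1\subset\cdots$ of evidence sets labeled by $c$, in which each $S_{i+1}$ contains a pair misclassified by $P(S_i)$. Each step is a* round, *and one such pair is designated its* counterexample. *All other pairs, including those in $S_0$, are* extra.

Runs describe the interaction with a generator in the sense of [8]. Those without extra pairs are ordinary sequences of equivalence queries, answered by an adversary. A finite run can be prolonged unless its last conjecture equals the target.

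**Definition 3 (Learner and Chain).** *A* learner *$\mathcal L$ is a deterministic algorithm that maps a sequence of labeled counterexamples to its next conjecture. A* chain in $S$ *is a sequence $z_1,\dots,z_j$ of members of $S$ such that $\mathcal L(z_1,\dots,z_{i-1})$ misclassifies $z_i$ for every $i$.*

A learner can recover any internal state by replaying its input. It may also ask membership queries, in which case a partitioning function that calls it asks the same queries and discards the answers afterwards. The target is fixed, so the answers are the same on every replay.

*Example 2 (Replay in a Fixed Order).* Consider the targets $[0,t)$ with $t\le 2^n$. A learner first conjectures $\bot$. After its first counterexample $x$ it conjectures $[0,x]$, and from then on it uses binary search. It needs $O(n)$ counterexamples.

Now replay it on $S$ by always supplying the largest misclassified character. On the positive examples $0,1,\dots,i$ the replay returns $[0,i]$. For $t=2^n$, the oracle can force $2^n$ rounds.

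## 3 Partitioning Algorithm

The partitioning function stores a chain, one bit at a time, in the labels of the evidence. It divides the alphabet into cells, each of which can store one short symbol. In some cells the conjecture protects a symbol already stored. In the others it writes the next symbol or tests the learner's conjecture. We will show that every counterexample, wherever it falls, brings the run closer to its end.

### 3.1 Cells and Gauges

For now, fix powers of two $N\ge k$, $F\ge4$, $M\ge2$ and $\Theta\ge F$, and put $\sigma=\Theta/F$. A *symbol* is an element of $\{0,\dots,M-1\}$. Assume that all characters under discussion lie in $\mathfrak D_N$, and identify them with their codes.

A *node* is a bit string $v$ of length at most $N$. A node or character is *under* $v$ if it extends or equals $v$. Let $S_v$ be the set of pairs of $S$ whose characters are under $v$.

A node $v$ is a *cell* if $|S_v|<\Theta$ and $|S_u|\ge\Theta$ for every proper prefix $u$ of $v$. Every code is under exactly one cell. Each depth has at most $|S|/\Theta$ nodes with $\Theta$ or more pairs, so there are at most $1+N|S|/\Theta$ cells.

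When an insertion brings a cell $v$ to $\Theta$ pairs, the cell *splits*. Let $v^*$ be the longest common prefix of the characters of $S_v$. Then $v$ is replaced by two nonempty cells $v^*0$ and $v^*1$, which we call its *halves*, and possibly some empty cells. The halves need not have similar sizes.

**Definition 4 (Gauge).** *A* gauge *assigns an integer $g(v,a)$ to every symbol $a$ and node $v$ with $|S_v|\le\Theta$. The value depends on $S$ only through $S_v$, and satisfies:*

- *(G1) $-\sigma\le g(v,a)\le|S_v|$.*
- *(G2) If $|S_v|<\Theta$, there is a* steering partition *for $(v,a)$: adding any pair under $v$ that has a new character and that this partition misclassifies raises $g(v,a)$ by at least 1.*
- *(G3) If $|S_v|=\Theta$ and $v$ has halves $v_1,v_2$, then $g(v_1,a)+g(v_2,a)\ge\min\{g(v,a),\Theta/2\}$.*
- *(G4) For each $v$, at most $128N^4F^2M^{2/3}$ symbols satisfy $g(v,a)\ge\sigma$.*

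*The values and the steering partitions must be computable from the codes in time $\mathrm{poly}(N,M,\Theta)$.*

In § 4 we construct gauges whenever $\Theta\ge(NFM)^{c_1}$, for an absolute constant $c_1$. The rest of this section assumes such gauges.

A cell $v$ *holds* the symbol $a$ if
$$g(v,a)\ge\sigma\qquad\text{and}\qquad g(v,a)+\Theta-|S_v|\ge2\sigma .$$
The first condition makes the symbol readable now. The second ensures that it will be strong enough to survive the next split. In particular, a cell with $g(v,a)\ge2\sigma$ holds $a$.

**Lemma 1 (Persistence).** *Suppose the cell $v$ holds $a$, and a new pair under $v$ is misclassified by the steering partition for $(v,a)$. After the pair is added, either $v$ is still a cell and holds $a$, or one of its halves holds $a$.*

*Proof.* By (G2), both inequalities are preserved at $v$. If $v$ splits, the second gives $g(v,a)\ge2\sigma$. Since $2\sigma\le\Theta/2$, (G3) gives $g(v_1,a)+g(v_2,a)\ge2\sigma$. Name the halves so that $g(v_1,a)\ge\sigma$. By (G1),
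$$g(v_1,a)+\Theta-|S_{v_1}|=g(v_1,a)+|S_{v_2}|\ge g(v_1,a)+g(v_2,a)\ge2\sigma.\qquad\square$$

### 3.2 Notes and Configurations

Put $K=N^2$. A *note* is a string of at most $K$ bits that is a prefix of the concatenated codes of some chain in $S$. Notes are closed under prefixes, and they remain notes as $S$ grows. Whether a string is a note can be decided with at most $N+1$ calls to $\mathcal L$: check its complete blocks in turn, and then look for a misclassified character extending the incomplete block, if there is one.

The oracle can make cells hold symbols that we never intended to write. To keep the number of possible readings small, we encode notes with an expander. We use the following case of the theorem of Guruswami, Umans and Vadhan, with their parameters set to $\alpha=1/4$ and $\varepsilon=1/2$.

**Theorem 1 (Unbalanced Expanders [13]).** *There is a constant $c_2$ such that, for all $K\ge1$ and $2\le R\le2^{K+1}$, there is a map*
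$$\Gamma:\{0,1\}^{\le K}\times\{1,\dots,D\}\to\{0,\dots,M-1\},$$
*uniformly computable in time $\mathrm{poly}(K)$, with $D\le c_2K^{10}$ and with $M\le2D^2R^{5/4}$ a power of two. For every set $X$ of at most $R$ strings, $\Gamma$ takes at least $D|X|/2$ values on $X\times\{1,\dots,D\}$.*

We can now fix the parameters as functions of $|S|$. Let $T$ be the least power of two greater than $|S|$. Let $N$ be the largest power of two with $N^{c_0}\le T$, for an integer constant $c_0$ chosen below. Put $\bar D=\lceil c_2K^{10}\rceil$, let $F$ be the least power of two that is at least $1000N^6\bar D^2$, and set
$$R=(2048N^5F^3\bar D^2)^6,\qquad \Theta=T/F .$$
For $N$ at least some constant $N_0$ we have $R\le2^{K+1}$, and Theorem 1 supplies $\Gamma$, $D$ and $M$.

The numbers $F,R,D,M$ are bounded by polynomials in $N$ that do not depend on $c_0$. We may therefore choose $c_0$ so that $\Theta\ge(NFM)^{c_1}$. The evidence sets with $T/2\le|S|<T$ share all these parameters and form a *phase*. Each of them has at most $C=2NF$ cells.

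The *symbol list* of a note $\mu$ consists of $\Gamma(\nu,1),\dots,\Gamma(\nu,D)$ for each nonempty prefix $\nu$ of $\mu$, shortest first. It has $|\mu|D$ entries, and extending $\mu$ only appends entries.

**Definition 5 (Configuration).** *A* configuration *is a triple $(\mu,j,f)$, where*

- *$\mu$ is a note,*
- *$j$ is an integer with $\max\{0,(|\mu|-1)D\}\le j\le|\mu|D$, and*
- *$f$ maps $\{1,\dots,j\}$ injectively to cells, so that $f(i)$ holds the $i$-th entry of the symbol list of $\mu$.*

*The cells in the image of $f$ are* reserved, *and the others are* free. *If $j<|\mu|D$, entry $j+1$ is the* pending *symbol $a$. The* weight *of the configuration is*
$$\omega=\sum_{v\text{ reserved}}\bigl(\Theta|v|+|S_v|\bigr)+\sum_{v\text{ free}}\bigl(g(v,a)+\sigma\bigr),$$
*with the second sum omitted if no symbol is pending. A* best *configuration maximizes $(|\mu|,j,\omega)$ lexicographically.*

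The empty note always gives a configuration. The first sum in $\omega$ makes it costly for the oracle to flood reserved cells. Flooding pushes their symbols deeper into a tree that has only $N$ levels.

Two facts about a best configuration follow from maximality.

- If $a$ is pending, no free cell holds $a$, since otherwise $j$ could increase. So every term of the second sum lies in $[0,3\sigma)$.
- If nothing is pending, then either $|\mu|=K$ or no one-bit extension of $\mu$ is a note. In both cases $\mu$ consists of complete blocks, and so it spells a chain.

**Lemma 2 (Reading).** *A best configuration can be found with polynomially many calls to $\mathcal L$ and polynomial additional time.*

*Proof.* Call a string $\nu$ *visible* if each of $\Gamma(\nu,1),\dots,\Gamma(\nu,D)$ is held by some cell. By (G4), the number of held symbols is at most
$$C\cdot128N^4F^2M^{2/3}\le512N^5F^3\bar D^2R^{5/6}=R/4 .$$
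If $R$ strings were visible, Theorem 1 would give at least $R/2$ held symbols. Thus fewer than $R$ strings are visible.

In any configuration, all nonempty proper prefixes of $\mu$ are visible. Search the binary tree from the empty string, expanding only the root and the visible notes. This search meets at most $2R+1$ strings, and they include every possible $\mu$.

For each note found and each permitted $j$, the weight is a constant plus a sum of terms that each depend on one pair $(i,f(i))$. Maximizing it is a maximum-weight bipartite matching problem in which all of $1,\dots,j$ must be matched. Solve these problems and take the best result, breaking ties by a fixed rule. $\square$

### 3.3 Algorithm Description

Two auxiliary operations cover the remaining cases.

The operation *lookup* returns a partition that agrees with $S$. It uses full-length prefix tests, for a code length large enough for all characters of $S$.

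The operation *enumerate* examines the strings of length at most $\log_2T$, by length and then lexicographically. It reads a string listing $k-1$ predicates as a partition: a character goes to the first block whose predicate it satisfies, and otherwise to the last block. It returns the first such partition that agrees with $S$, and uses *lookup* if there is none. This is Gold's identification by enumeration [12]. Its only purpose is to ensure termination when the oracle keeps supplying longer characters.

**Algorithm 1** The partitioning function $P(S)$

```
compute T and N from |S|
if |S| = T − 1 then return enumerate(S)
if N < max(k, N0) or some character of S has no N-bit code then
  return lookup(S)
(μ, j, f) ← a best configuration
for each cell v do
  if v = f(i) for some i then
    under v, use the steering partition for v and the i-th symbol of μ
  else if a symbol a is pending then
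    under v, use the steering partition for (v, a)
  else
    under v, use L(z), where z is the chain spelled by μ
return the combined partition, corrected on the characters of S
```

The final correction makes the output agree with $S$ and does not affect new characters in $\mathfrak D_N$. For $k=2$, the steering partitions of § 4.1 are unions of prefix sets. The combined predicate then has the form $(U\wedge\mathcal L(z))\vee V$, where $U$ and $V$ are prefix tests, so it can be built in polynomial time. With bit circuits, the case distinction is a circuit of polynomial size.

### 3.4 Progress

Call a round *clean* if it adds only its counterexample.

**Lemma 3 (Progress).** *Consider consecutive clean rounds whose evidence sets all lie in one phase. Suppose that $N\ge\max\{k,N_0\}$, that all characters lie in $\mathfrak D_N$, and that all chains in these sets have length less than $N$. Then there are fewer than $T/(8N)$ such rounds.*

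*Proof.* Let $(\mu,j,f)$ be the configuration used in a round, and let $v$ be the cell containing the counterexample. We construct a configuration for the enlarged evidence. Cells other than $v$ are unaffected.

*Case 1: $v$ is reserved.* By Lemma 1, its symbol is still held by $v$ or by one of its halves, and we reserve that cell. If $v$ does not split, its weight term increases by 1. If it splits, the depth increases by at least 1 and the size falls by less than $\Theta$, so the term again increases. New free cells contribute nonnegative terms. Hence $\omega$ increases by at least 1.

*Case 2: $v$ is free and a symbol is pending.* Keep $(\mu,j,f)$. If $v$ does not split, (G2) raises $\omega$ by at least 1. If it splits, a term smaller than $3\sigma$ is replaced by nonnegative terms, so $\omega$ falls by less than $3\sigma$.

*Case 3: $v$ is free and nothing is pending.* The counterexample is misclassified by $\mathcal L(z)$, so it extends the chain $z$. The bound on chains gives $|\mu|<K$. Append the first bit of the counterexample's code to $\mu$, and keep $j$ and $f$. This is a configuration with a longer note.

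Thus the pair $(|\mu|,j)$ of the best configuration never decreases lexicographically. It takes at most $(K+1)(D+1)\le4KD$ values.

Consider the rounds that begin with one fixed value of this pair. All except possibly the last also end with that value, and these fall under Case 1 or Case 2. The weight of a best configuration lies between $0$ and
$$\omega_{\max}=KD(N+1)\Theta+3\sigma C .$$
Every split increases the number of cells, so a phase has at most $C$ splits. Hence at most $C$ of these rounds can fail to raise the weight, and each loses less than $3\sigma$. Using $\sigma C=2N\Theta$, the number of rounds for this value is at most
$$\omega_{\max}+(3\sigma+1)C+1\le2KDN\Theta+8\sigma C\le18KDN\Theta .$$
The total over all values is at most $72K^2D^2N\Theta=72N^5D^2T/F<T/(8N)$. $\square$

The proof makes no assumption about how the first of these evidence sets arose. It also allows the oracle to forge a better configuration for a different chain, since that only advances the count.

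## 4 Constructing Gauges

### 4.1 Two Blocks and Prefix Tests

With prefix tests alone, we store a symbol in the *fraction of positive labels* under a node. Each symbol is represented by many evenly spaced fractions, so a few suitable labels move any node to one of them.

The symbol must also survive when the node grows and splits. For this, new labels must be spread evenly through the whole subtree. We achieve that with the greedy rule from vector balancing games [21], giving extra weight to the top node.

**Lemma 4 (Density Gauge).** *Let $k=2$ and $\Theta\ge(NFM)^{c_1}$, where $c_1$ is a sufficiently large absolute constant. There is a gauge whose steering partitions are unions of polynomially many prefix sets.*

*Proof.* Put
$$G=8NF,\qquad H=4G^2M,\qquad W=32NH^2,$$
$$\theta=\frac{\Theta}{16WH^2},\qquad\tau=\frac\theta G,\qquad b=\frac\theta H .$$
For large $c_1$ these are all powers of two, with $b\ge2$ and $\Theta\le\theta^2$. The *densities* of a symbol $a$ are the numbers
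$$\frac1G\Bigl(i+\frac{a+1}{M+1}\Bigr),\qquad 0\le i<G .$$
They lie in $(0,1)$. Densities of different symbols differ by at least $1/(G(M+1))$.

*Definition of the gauge.* Fix $a$. For a node $u$ and a density $\alpha$ of $a$, define
$$\delta_\alpha(u)=\sum_{(x,y)\in S_u}(y-\alpha),\qquad Q_\alpha(u)=W\delta_\alpha(u)^2+\sum_{u'\text{ under }u}\delta_\alpha(u')^2 .$$
Call $(u,\alpha)$ a *piece* if
$$Q_\alpha(u)\le(W+N+1)\bigl(\theta^2+|S_u|\bigr).\tag{1}$$
If $|S_u|\le\theta$, then (1) holds for every $\alpha$, because the squared terms at each depth sum to at most $\theta^2$. Conversely, every piece with $|S_u|\le\Theta$ satisfies
$$Q_\alpha(u)\le4W\theta^2.\tag{2}$$

A piece is *settled* if $|\delta_\alpha(u)|\le b$. Writing $\delta=\delta_\alpha(u)$, its *value* is
$$\begin{cases}|S_u|-\tau&\text{if }|\delta|\le b,\\ -\tau-\lceil(\delta-b)/\alpha\rceil&\text{if }\delta>b,\\ -\tau-\lceil(-\delta-b)/(1-\alpha)\rceil&\text{if }\delta<-b.\end{cases}$$
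The ceiling counts the labels needed to settle the piece.

A *cover* of $v$ is a set of pieces under $v$ such that every code under $v$ lies under exactly one of them. Different pieces may use different densities of $a$. Let $g(v,a)$ be the largest total value of a cover.

An empty node is best covered by itself, with value $-\tau$. For any other node, the optimum is the better of its best single piece and, if it has children, the sum of their optima. So $g$ and an optimal cover are computable in polynomial time.

*Proof of (G1).* The upper bound is immediate. For the lower bound, we first show that every node $u$ with $|S_u|\le\theta$ forms a piece of value at least $-4\tau$. This is clear if $S_u$ is empty. Otherwise let $\rho$ be its fraction of positive labels.

If $\rho\le1/2$, take the least density $\alpha\ge\rho$ of $a$. Then $\alpha-\rho\le1/G$ and $\alpha\le2/3$. So $-\tau\le\delta_\alpha(u)\le0$, and the ceiling, if present, is at most $3\tau$. The case $\rho>1/2$ is symmetric.

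Cover $v$ by the topmost nodes under it that have at most $\theta$ pairs. We call these its *small nodes*. There are at most $1+N\Theta/\theta\le2N\Theta/\theta$ of them, so
$$g(v,a)\ge-4\tau\cdot2N\Theta/\theta=-\sigma .$$

*Proof of (G2).* Fix an optimal cover. For a new character $x$ under the piece $(u,\alpha)$, put
$$\gamma(x)=W\delta_\alpha(u)+\sum_{u'}\delta_\alpha(u'),$$
where $u'$ ranges over the at most $N+1$ nodes on the path from $u$ to $x$. The steering partition predicts 1 if $\gamma(x)>0$, and 0 otherwise. Empty nodes contribute zero, so $\gamma$ is constant under each empty node of a piece. On new characters, the prediction is therefore a union of polynomially many prefix sets.

A misclassified pair $(x,y)$ satisfies $(y-\alpha)\gamma(x)\le0$. Adding it increases $Q_\alpha(u)$ by at most
$$2(y-\alpha)\gamma(x)+(W+N+1)(y-\alpha)^2\le W+N+1 .$$
Thus (1) is preserved, and we still have a cover.

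By (2) and the Cauchy–Schwarz inequality, the path sum in $\gamma(x)$ has absolute value at most
$$\sqrt{(N+1)\,4W\theta^2}\le16NH\theta=Wb/2 .$$
So if $|\delta_\alpha(u)|>b/2$, then $\gamma(x)$ has the sign of $\delta_\alpha(u)$. The new pair then lowers a positive $\delta_\alpha(u)$ by $\alpha$, or raises a negative one by $1-\alpha$. If $|\delta_\alpha(u)|\le b/2$, its new absolute value is at most $b/2+1\le b$.

Consequently, a settled piece stays settled and gains 1 in value. An unsettled piece either lowers its ceiling by 1 or becomes settled, and it gains at least 1 in both cases. The other pieces do not change.

*Proof of (G3).* Take an optimal cover of $v$. Suppose first that no piece contains all $\Theta$ pairs. Then the cover consists of covers of the two halves, together with empty pieces of negative value. Hence $g(v_1,a)+g(v_2,a)\ge g(v,a)$.

Otherwise, some piece $(u,\alpha)$ contains all the pairs. Cover the two halves by their small nodes. There are at most $2+N\Theta/\theta\le2N\Theta/\theta$ of these, and all are under $u$. By (2), at most $4W\theta^2/b^2=4WH^2$ of them have $|\delta_\alpha|>b$. These exceptional nodes contain at most $4WH^2\theta=\Theta/4$ pairs.

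Give each exceptional node a density that yields value at least $-4\tau$. Give the others the density $\alpha$, which makes them settled. Then
$$g(v_1,a)+g(v_2,a)\ge\tfrac34\Theta-4\tau\cdot2N\Theta/\theta=\tfrac34\Theta-\sigma\ge\Theta/2 .$$

*Proof of (G4).* Suppose $g(v,a)\ge\sigma$. Only settled pieces with more than $\tau$ pairs have positive value. So in an optimal cover, such pieces contain at least $\sigma$ pairs in total.

The fraction of positive labels in such a piece is within $b/\tau=1/(4GM)$ of a density of $a$. This is less than half the distance between densities of different symbols. Hence a node can be such a piece for only one symbol. The sum of $|S_u|$ over all nodes $u$ under $v$ is at most $(N+1)\Theta$. Therefore at most $(N+1)\Theta/\sigma=(N+1)F$ symbols have $g(v,a)\ge\sigma$. $\square$

### 4.2 Any Number of Blocks

With three or more blocks, a conjecture excludes one label and leaves the oracle a choice among the rest. This is still enough if the excluded label can vary like a hash of the character. We use the standard polynomial-evaluation hash, as in [1].

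**Lemma 5 (Hash Gauge).** *Let $2\le k\le N$ and $\Theta\ge(NFM)^{c_1}$. There is a gauge whose steering partitions are circuits of polynomial size over the bits of the code.*

*Proof.* Choose a prime $q$ with $M^{1/3}\le q\le4M^{1/3}$, and identify the symbols with distinct triples $a=(r,s,t)\in\mathbb F_q^3$. Let $f_x$ be the polynomial over $\mathbb F_q$ whose coefficients are the $N$ bits of $x$. Put
$$h_a(x)=\bigl((s f_x(r)+t)\bmod q\bigr)\bmod k .$$
For $i\in\mathbb Z_k$, let $n_i$ count the pairs $(x,y)\in S_v$ with $y-h_a(x)=i$. Define
$$g(v,a)=|S_v|-k\min_i n_i .$$

Clearly $0\le g(v,a)\le|S_v|$, which gives (G1). For (G2), let $i^*$ attain the minimum, and predict $h_a(x)+i^*$. A misclassified pair increases $|S_v|$ and leaves the minimum unchanged. Property (G3) holds because the minimum of a sum is at least the sum of the minima.

For (G4), it suffices to bound the number of triples with $g(v,a)\ge\sigma$ by $8k^3F^2Nq^2$. This is trivial if $q<2kF$, so assume $q\ge2kF$ and choose a uniformly random triple.

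Each pair contributes to $n_i$ with probability at least $1/k-1/q$, and this probability does not depend on $r$. For distinct $x,x'$, the contributions are independent given $r$ unless $f_x(r)=f_{x'}(r)$. That event has probability at most $N/q$. Since $\Theta\ge q$,
$$\operatorname{Var}(n_i)\le\Theta+\Theta^2N/q\le2\Theta^2N/q .$$
If $g(v,a)\ge\sigma$, some $n_i$ lies below its mean by at least $\sigma/k-\Theta/q\ge\sigma/(2k)$. By Chebyshev's inequality and a union bound over $i$, this has probability at most $8k^3F^2N/q$, as required. $\square$

## 5 Learnability

We now combine the algorithm with the two gauges.

**Theorem 2 (Simulation by Partitioning Functions).** *Suppose that $\mathcal A$ has prefix tests and $k=2$, or that $\mathcal A$ has bit circuits and $k\ge2$. For every deterministic learner $\mathcal L$, Algorithm 1 is a partitioning function with the following properties.*

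1. *On input $S$, it makes $\mathrm{poly}(\|S\|,k)$ calls to $\mathcal L$, all on chains in $S$. Its remaining time is polynomial in $\|S\|$, $k$ and the sizes of the answers.*
2. *Every run with finitely many extra pairs is finite.*
3. *Suppose a run has at most $e$ extra pairs, its characters have length at most $\ell$, and every chain in its evidence has length at most $d$. Then its evidence has at most $(d+e+k+\ell)^{O(1)}$ pairs. The exponent depends only on the coding polynomial $p$.*

*Proof.* Part 1 follows from Lemmas 2, 4 and 5 and from § 3.3.

For part 2, suppose that an infinite run has finitely many extra pairs. Eventually $|S|$ grows by one in each round, so *enumerate* is used infinitely often. From some point on, its search includes a description of the target. It then returns a description no later than that one, and the next counterexample excludes the returned description permanently. Only finitely many descriptions come that early, which is a contradiction.

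For part 3, let $N$ be the least power of two exceeding all of $d,e,k,p(\ell)$ and $N_0$. Put $T=N^{c_0}$. Algorithm 1 uses this $N$ throughout the phase $T/2\le|S|<T$.

Suppose the evidence reaches size $T$. It starts with at most $e<T/2$ pairs. So at least $T/2-1-e$ rounds begin and end inside this phase, and at most $e$ of them are not clean. The clean ones number at least $T/2-1-2e\ge T/4$, and they form at most $e+1\le N$ consecutive stretches. Some stretch therefore has at least $T/(4N)$ rounds, contradicting Lemma 3. Hence the evidence has fewer than $N^{c_0}$ pairs. $\square$

The partitioning function is not told $d$, $e$ or $\ell$. It uses no randomness, and the oracle may be computationally unbounded and know the algorithm.

### 5.1 Learning Symbolic Automata

An *s-FA* has finitely many states, an initial state, a set of accepting states, and transitions labeled by predicates. As in [8], we take s-FAs to be deterministic and complete, so the guards leaving a state partition $\mathfrak D$. The size of an s-FA includes the sizes of its guards.

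A query algorithm is *efficient* if it is deterministic, always identifies the target, and at every moment has used time polynomial in the target's size and the longest counterexample so far. It is not given the target's size. A membership query is *restricted* if every character of the queried word has appeared in a counterexample.

**Theorem 3 (s-FA Learnability).** *Let $\mathcal A$ have prefix tests, and let its predicates be the Boolean formulas over some set of atoms. The following are equivalent.*

1. *The s-FAs over $\mathcal A$ are efficiently learnable from equivalence queries and restricted membership queries.*
2. *The predicates of $\mathcal A$ are efficiently learnable from equivalence queries.*
3. *There is a polynomial-time two-block partitioning function for which every run without extra pairs is finite, and has length polynomial in the size of the target and the length of the longest character.*

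*The equivalence also holds if unrestricted membership queries are allowed in all three statements. In that version, the partitioning function keeps no answers between calls, and its running time may also depend polynomially on the target's size.*

*Proof.* $(1)\Rightarrow(2)$. To learn $\varphi$, run the automaton learner on the language of one-character words satisfying $\varphi$. From each conjectured automaton, form the disjunction of the guards leading from the initial state to accepting states, and submit it as an equivalence query. If it is correct, stop. Otherwise the returned character is also a counterexample word.

Words of length other than one are rejected, and the labels of characters already seen are known. So restricted membership queries can be answered. In the unrestricted version, a query on a new character is passed to the oracle for $\varphi$.

$(2)\Rightarrow(3)$. Apply Theorem 2 with $e=0$. Every chain is a possible interaction of the efficient learner with an oracle. Its length, and the time to replay it, are therefore polynomial in the target's size and $\ell$.

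Without membership queries, the replay does not depend on which target consistent with $S$ is meant. The operation *lookup* gives such a target of size $\mathrm{poly}(\|S\|)$. So the partitioning function runs in time polynomial in $\|S\|$ alone.

$(3)\Rightarrow(1)$. Let $\chi$ be the characteristic function of the target language, which is accepted by an s-FA with $n$ states. Maintain a set $U$ of access words and a set $E$ of suffixes, both initially $\{\epsilon\}$. Write $\mathit{row}(u)=(\chi(uw))_{w\in E}$. The words in $U$ will always have distinct rows, so $|U|\le n$.

For $u\in U$ and $w\in E$, the set $c_{u,w}=\{x:\chi(uxw)=1\}$ is a union of guards leaving one target state. It thus has a formula of size linear in that of the target. Keep an evidence set $S_{u,w}$ for it, initially empty, and let $\varphi_{u,w}=P(S_{u,w})$.

The conjectured automaton has states $U$ and initial state $\epsilon$, and it accepts at $u$ when $\chi(u)=1$. On reading $x$ at $u$, it moves to the state whose row is $(\varphi_{u,w}(x))_{w\in E}$. If there is no such state, it moves to $\epsilon$. Its guards are formulas of polynomial size in the $\varphi_{u,w}$.

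Analyze a counterexample $x_1\cdots x_r$ as Rivest and Schapire do [20]. Let $u_i$ be the conjectured state after $i$ characters. The values $\chi(u_ix_{i+1}\cdots x_r)$ differ for $i=0$ and $i=r$. So for some $i$, writing $u=u_{i-1}$, $x=x_i$ and $w'=x_{i+1}\cdots x_r$, we have $\chi(uxw')\ne\chi(u_iw')$. Query $\mathit{row}(ux)$ and apply the first case that fits:

- If $\varphi_{u,w}(x)\ne\chi(uxw)$ for some $w\in E$, add $(x,\chi(uxw))$ to $S_{u,w}$.
- If $\mathit{row}(ux)$ is not the row of any word in $U$, add $ux$ to $U$.
- Otherwise $\mathit{row}(ux)=\mathit{row}(u_i)$. Add $w'$ to $E$ and $ux$ to $U$.

Rows remain distinct, so the last two cases occur fewer than $n$ times in total, and $|E|\le n$. In the first case, one of at most $n^2$ evidence sets receives a counterexample for its fixed target $c_{u,w}$. Each evidence set therefore follows a run without extra pairs.

By (3), the algorithm terminates and is efficient. Its own membership queries are restricted. In the unrestricted version, a query of $P$ about $x$ is answered by $\chi(uxw)$. $\square$

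## 6 Related Work

*Learning symbolic automata.* Partitioning functions, generators and the associated learning classes are due to Drews and D'Antoni [8]. The guard generator of Argyros et al. [5] is an earlier component of the same kind. Algorithms for particular ordered alphabets appear in [19, 14].

Argyros and D'Antoni [4] showed how to learn s-FAs from general query learners for the guards. Fisman, Frenkel and Zilles [9] give a necessary condition for efficient query learning in terms of the algebra. The equivalence of statements 1 and 2 in Theorem 3 is essentially contained in these works, and the reductions above adapt their ideas. The new implication is from statement 2 to statement 3. It shows that, under the hypotheses of that theorem, replacing partitioning functions by stateful learners does not enlarge the class of efficiently learnable algebras.

*Learning from unordered data.* In inductive inference, a learner that depends only on the set of examples is called *set-driven*. For identification in the limit from positive data, this is a real restriction [11, 17]. There the presentation does not respond to the conjectures, whereas our construction relies on that response.

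Littlestone's standard optimal algorithm and the halving algorithm [18] ignore order, but need not be efficient. Floyd and Warmuth [10] replay a mistake-bounded learner in a fixed order to compress a given sample. Example 2 shows why such a replay does not control the number of rounds as the sample grows. We know of no earlier general conversion of equivalence-query learners into set-driven ones with polynomial overhead in both time and queries. Efficient conversions to other restricted forms can fail: under cryptographic assumptions, efficient online learning does not imply efficient private learning [7].

*Oracle-guided synthesis and storage.* Jha and Seshia [15] study how a learner's memory and the type of its counterexamples affect what can be synthesized. Braverman et al. [6] obtain query bounds by restricting the counterexample generator. Here the generator's choice of counterexample is unrestricted, and the learner's only memory is the evidence set.

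Writing into a medium that the writer only partly controls goes back to coding for defective memories [16]. In our setting an adversary also chooses the address of every write, and the writer must recover its own state from the medium before each one.
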